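\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\qed{\hfill$\blacksquare$}

\title{\textbf{Stability of the event-triggered distributed Bayes filter beyond the linear-Gaussian case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the distributed Bayes filter in which transmissions are triggered by a Kullback-Leibler divergence test and silent nodes are represented by flattened predictions. Its stability was known in the linear-Gaussian case, for a flattening parameter larger than twice the threshold. Here all error moments of the exact filter are proved to be uniformly bounded, for every threshold and every positive flattening parameter, under three conditions. The noise and initial densities lie between two envelopes of exponential-power type. The dynamics is linear up to a bounded term, which is absent when the spectral radius equals one, and the sensors are, at large scale, Lipschitz and at least as informative as linear outputs. The sensors upstream of each node observe all modes outside an explicit disc, whose radius tends to one as the flattening vanishes. For linear systems with such noise, upstream detectability is thus necessary and sufficient for stability with small flattening. Two examples show the limits of the result.
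\end{abstract}

\section{Introduction}

In \textit{distributed state estimation} (DSE), the nodes of a sensor network track a common state by talking only to their neighbors. A widely used method runs a Bayes filter in each node and fuses the local \textit{probability density functions} (PDFs) by geometric averaging \cite{BC14}. For linear-Gaussian models with communication at every step, its stability is well understood. It was established in \cite{BC14} under collective observability and strong connectivity, and both conditions were later relaxed; see \cite{WR15,Hu25} and the references in \cite{Hu25}.

Since radio use is costly, \textit{event-triggered} (ET) versions of the method have been developed. An ET Kalman filter with bounded mean square error was given in \cite{BCS18}, and was made robust to model uncertainty in \cite{GZ22}. Battistelli, Chisci, Gao and Selvi \cite{BCGS19} formulated an ET filter for arbitrary PDFs. In their scheme a node stays silent while the \textit{Kullback-Leibler divergence} (KLD) between its PDF and the prediction of its last message is at most $\tau$. Its neighbors then use that prediction, raised to the power $1/(1+\delta)$. Theorem 1 of \cite{BCGS19} proves mean square boundedness for a linear-Gaussian, invertible and collectively observable system on a strongly connected network, provided that $\delta\ge\delta^*(\tau)$, where $\delta^*(\tau)>2\tau$.

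Much less is known outside the linear-Gaussian case. The results of \cite{BC16,Song19} concern extended and unscented Kalman approximations. The filter of \cite{CH22} censors general PDFs by a KLD test, but its consistency is analyzed for linear-Gaussian models. Without triggering, \cite{BaCh18} bounds the error on the joint likelihood, and \cite{Kay22} bounds the gap from the centralized filter for ergodic finite-state chains. To the best of our knowledge, no time-uniform error bound is available for the exact ET Bayes filter with non-Gaussian noise. The Gaussian proof does not carry over, because a KLD bound gives no pointwise comparison between general PDFs, and because the product of two narrow PDFs that disagree can be wide.

This paper provides such a bound for the algorithm of \cite{BCGS19}, without modifying it. Theorem \ref{th:main} contains the stability theorem of \cite{BCGS19} and extends it as follows.
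\begin{itemize}
\item The noise and initial PDFs need only lie between two envelopes of exponential-power type. They may be multimodal or discontinuous, and their tails may be of different orders.
\item The dynamics may contain a bounded nonlinear term if the spectral radius of its linear part is not one. The sensors may be nonlinear, subject to the large-scale bounds (\ref{eq:h}).
\item The condition $\delta\ge\delta^*(\tau)$ is replaced by $\delta>0$.
\item Invertibility and strong connectivity are dropped. Observability is replaced by detectability from the upstream sensors, with a margin that depends on $\delta$ but not on $\tau$.
\item The error has stretched-exponential tails, uniformly in time.
\end{itemize}

The proof has two main ingredients. First, if the linear part is not stable, an old prediction is spread along its dominant mode, so a node that has located this mode cannot stay silent for long. Second, flattening shrinks a large logarithmic loss by a fixed factor, so the worst PDFs in the network can descend only from fresh messages. Some ideas are borrowed. Information is followed along directed paths as in \cite{BC14}; normalizing constants are bounded through the mass near the true state as in \cite{Sch65}; tempering is a classical forgetting device \cite{KZ93}; and the passage from a drift to a tail bound is in the spirit of \cite{Haj82}.

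Section II sets up the problem and Section III recalls the ET filter. Section IV proves stability. Section V examines how far the assumptions can be weakened, and Section VI concludes.

\section{Distributed Bayesian state estimation}

Consider a directed network with nodes $\mathcal N=\{1,\dots,N\}$ and sensor nodes $\mathcal S\subseteq\mathcal N$. Let $\mathcal N_i$ be the set of in-neighbors of $i$, excluding $i$. Let $\mathcal V_i$ be the set of \emph{upstream} nodes, namely $i$ and all nodes with a directed path to $i$. The state $x_k\in\mathbb R^n$ and the measurements obey, for $k=0,1,\dots$,
\begin{equation}\label{eq:model}
x_{k+1}=f_k(x_k)+w_k,\qquad y^i_k=h^i_k(x_k)+v^i_k,\quad i\in\mathcal S .
\end{equation}
The maps $f_k,h^i_k$ are Borel. The variables $x_0,w_k,v^i_k$ are all independent, and $w_k$, $v^i_k$ have PDFs $p_w$, $p_{v^i}$.

Three operations on PDFs are used. The \emph{correction} and the \emph{prediction} of a PDF $p$ are, respectively,
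\begin{align}
p^+(x)&\propto p_{v^i}\big(y^i_k-h^i_k(x)\big)\,p(x),\label{eq:corr}\\
p^+(x)&=\int p_w\big(x-f_k(x')\big)\,p(x')\,dx' ,\label{eq:pred}
\end{align}
and the correction leaves $p$ unchanged if $i\notin\mathcal S$. The \emph{fusion} at node $i$ of PDFs $p_j$ is
\begin{equation}\label{eq:fus}
p^+(x)\propto\prod_{j\in\mathcal N_i\cup\{i\}}p_j(x)^{\pi_{i,j}},
\end{equation}
where the weights $\pi_{i,j}$, $j\in\mathcal N_i\cup\{i\}$, are positive and sum to one.

\section{The event-triggered filter}

Fix a number $L\ge1$ of consensus steps, a threshold $\tau\ge0$ and a flattening parameter $\delta$, and put $\theta=1/(1+\delta)$. At time $k$ and consensus step $\ell$, node $i$ holds a local PDF $p^i_{k,\ell}$ and a \emph{reference} $\bar p^i_{k,\ell}$, which its out-neighbors also know. The node is silent if
\begin{equation}\label{eq:test}
D_{KL}(p^i_{k,\ell}\|\bar p^i_{k,\ell})=\int p^i_{k,\ell}\log\frac{p^i_{k,\ell}}{\bar p^i_{k,\ell}}\,dx\le\tau ,
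\end{equation}
and transmits otherwise. The \emph{flattening} of a PDF $p$ is $\tilde p\propto p^\theta$. The filter of \cite{BCGS19} is given in Table \ref{tab:1}, and the estimate $\hat x^i_{k|k}$ is the mean of $p^i_{k|k}$.

\begin{table}[tb]
\caption{The event-triggered distributed Bayes filter of \cite{BCGS19}}\label{tab:1}
\hrulefill\\
Start from priors $p^i_{0|-1}$ and references $\bar p^i_{0,0}$. At time $k$, each node $i$ does the following.
\begin{enumerate}
\item {\bf Correction:} obtain $p^i_{k,0}=p^i_{k|k}$ from $p^i_{k|k-1}$ by (\ref{eq:corr}).
\item {\bf Consensus:} for $\ell=0,\dots,L-1$:\\
if (\ref{eq:test}) holds, set $\bar p^i_{k,\ell+1}=\bar p^i_{k,\ell}$; otherwise transmit $p^i_{k,\ell}$ and set $\bar p^i_{k,\ell+1}=p^i_{k,\ell}$;\\
obtain $p^i_{k,\ell+1}$ by (\ref{eq:fus}) from $p^i_{k,\ell}$, the PDFs $p^j_{k,\ell}$ of the transmitting in-neighbors, and the flattenings of the references $\bar p^j_{k,\ell}$ of the silent ones.
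\item {\bf Prediction:} obtain $p^i_{k+1|k}$ from $p^i_{k,L}$, and $\bar p^i_{k+1,0}$ from $\bar p^i_{k,L}$, by (\ref{eq:pred}).
\end{enumerate}
\hrulefill
\end{table}

A reference is \emph{born} when it is transmitted, and the initial references are born at time $0$. Its \emph{age} is the number of predictions it has undergone since birth. Section IV uses only the fact that silence implies (\ref{eq:test}), so additional transmissions, such as a forced one at time $0$, are allowed.

In the linear-Gaussian case, the value $\delta^*(\tau)$ required in \cite{BCGS19} is the positive root of $\delta-\log(1+\delta)=2\tau$. It ensures that the information matrix of a flattened reference never exceeds that of the silent node. No comparison of this kind is needed below.

\section{Stability analysis}

Let $|\cdot|$ denote the Euclidean norm and the induced matrix norm, and $\rho(\cdot)$ the spectral radius. We assume that there are constants $\kappa\ge1$, $0<\alpha\le1\le\beta$ and matrices $A$, $C^i$ (with $C^i=0$ for $i\notin\mathcal S$) for which the following holds.

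\begin{itemize}
\item[\bf A1.] Each of $p_w$, $p_{v^i}$, $p^i_{0|-1}$, $\bar p^i_{0,0}$ and the PDF of $x_0$ satisfies
\[
\kappa^{-1}\exp(-\kappa|z|^\beta)\le p(z)\le\kappa\exp(-|z|^\alpha/\kappa)\quad\text{for all }z.
\]
\item[\bf A2.] One has $f_k(x)=Ax+g_k(x)$ with $|g_k(x)|\le\kappa$, and $g_k\equiv0$ if $\rho(A)=1$. For $i\in\mathcal S$ and all $k,x,x'$,
\begin{equation}\label{eq:h}
\kappa^{-1}|C^i(x-x')|-1\le|h^i_k(x)-h^i_k(x')|\le\kappa(1+|x-x'|).
\end{equation}
\item[\bf A3.] For each node $i$: if $Az=\lambda z$ with $0\ne z\in\mathbb C^n$, and $C^jz=0$ for all $j\in\mathcal V_i$, then $|\lambda|<(1+\delta)^{-L/\alpha}$.
\end{itemize}

Assumption A1 holds with $\alpha=1$ for nondegenerate Gaussian, Laplace and logistic PDFs and for their finite mixtures. Condition (\ref{eq:h}) holds for linear sensors and for bounded perturbations of them, such as uniform quantizers. Assumption A3 holds for every $\delta$ if the network is strongly connected and the system is collectively observable. Hence the hypotheses of \cite[Theorem 1]{BCGS19} imply A1--A3.

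Throughout this section, A1--A3 hold and $\delta>0$. The symbols $K$ and $c$ denote positive constants that may change from line to line. They depend only on the model, the network, the weights, $L$, $\tau$ and $\delta$.

\subsection{One-step inequalities}

Fix a realization of (\ref{eq:model}), and center every PDF $p$ for $x_k$ at the true state by writing $q(z)=p(x_k+z)$. Let $q^i_k$, $\bar q^i_k$ and $q^i_{k,\ell}$ be the centered versions of $p^i_{k|k-1}$, $\bar p^i_{k,0}$ and $p^i_{k,\ell}$. We write $q(E)$ for the mass of a set $E$. Centering does not affect the KLD, fusion or flattening. Prediction becomes the linear operator $\mathcal P_k$ that maps the law of $z$ to the law of
\begin{equation}\label{eq:z}
Az+d_k(z)+w'-w_k,\qquad d_k(z)=g_k(x_k+z)-g_k(x_k),
\end{equation}
where $w'\sim p_w$ is independent of $z$ and $|d_k|\le2\kappa$. The size of the noise is measured by $\zeta_k=(1+|w_k|+\sum_{i\in\mathcal S}|v^i_k|)^\beta$, with $|x_0|$ added inside the bracket when $k=0$.

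Let $\mathcal Q=[-\frac12,\frac12]^n$. The \emph{loss} of $q$, and its \emph{width} along a real or complex matrix $M$ with $n$ columns, are
\[
\sigma(q)=-\log\operatorname*{ess\,inf}_{\mathcal Q}q\ \ge0,\qquad
\omega(q,M)=\inf\Big\{R>0:\ \log\int e^{|Mz|^\alpha/R}q\,dz\le1\Big\}.
\]
Put $\omega(q)=\omega(q,I)$. The width is an Orlicz norm of $|Mz|^\alpha$. Since $\alpha\le1$,
\begin{equation}\label{eq:w1}
\omega(q,M_1+M_2)\le\omega(q,M_1)+\omega(q,M_2),\qquad\omega(q,TM)\le|T|^\alpha\omega(q,M).
\end{equation}
The inequalities of Jensen and Markov give
\begin{gather}
\log\int e^{|Mz|^\alpha/R}q\,dz\le Y,\ \ Y\ge1\quad\Longrightarrow\quad\omega(q,M)\le YR,\label{eq:w2}\\
q\big(|Mz|^\alpha\le2\omega(q,M)\big)\ge\tfrac12,\qquad\int|z|^2q\,dz\le K\omega(q)^{2/\alpha}.\label{eq:w3}
\end{gather}

A third quantity accounts for the modes that need not be observed. Let $H$ be the spectral projector of $A$ for the eigenvalues of modulus less than $\theta^{L/\alpha}$. Choose $\mu\in(0,\theta)$ and a norm $|\cdot|_*$ with $|AHz|_*^\alpha\le\mu^L|Hz|_*^\alpha$ for all $z$. Set $\varphi(z)=\varepsilon_0|Hz|_*^\alpha$, with $\varepsilon_0>0$ so small that $\varphi(z)\le|z|^\alpha/(2\kappa)$. Then $\varphi$ is subadditive and $\varphi(Az)\le\mu^L\varphi(z)$. For $0\le\ell\le L$ define
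\[
\Gamma_\ell(q)=\log\int e^{\mu^\ell\varphi}q\,dz\ \ge0,\qquad J_\ell(q)=2\sigma(q)+\Gamma_\ell(q).
\]
By Jensen's inequality and (\ref{eq:w2}),
\begin{equation}\label{eq:G}
\Gamma_{\ell+1}\le\mu\Gamma_\ell,\qquad J_{\ell+1}\le J_\ell-(1-\mu)\Gamma_\ell,\qquad\omega(q,H)\le K(1+\Gamma_0(q)).
\end{equation}
By A1, each initial prior or reference $q$ satisfies
\begin{equation}\label{eq:init}
J_0(q)+\omega(q)\le K\zeta_0 .
\end{equation}

The \emph{surprise} of a correction of $q$ is $s=-\log\int\Lambda q\,dz$, where $\Lambda(z)=p_{v^i}(y^i_k-h^i_k(x_k+z))/\kappa\le1$, and $\Lambda=1$ if $i\notin\mathcal S$. The surprise of a fusion is $s=-\log\int\prod_jq_j^{\pi_{i,j}}dz$. Both are nonnegative, the latter by H\"older's inequality.

\begin{lemma}\label{lem:step}
Let the input PDFs have finite $J_0$ and $\omega$.
\begin{enumerate}
\item[(a)] A correction $q\mapsto q^+$ at node $i$ and time $k$, with surprise $s$, satisfies
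\begin{gather*}
\sigma(q^+)\le\sigma(q)+K\zeta_k-s,\qquad J_0(q^+)\le J_0(q)+K\zeta_k-s,\\
\omega(q^+,M)\le(1+s)\,\omega(q,M),\qquad\omega(q^+,C^i)\le K(s+\zeta_k).
\end{gather*}
\item[(b)] A fusion $(q_j)\mapsto q^+$ at node $i$, with surprise $s$, satisfies
\[
s\le\max_j\sigma(q_j),\qquad J_\ell(q^+)\le\sum_j\pi_{i,j}J_\ell(q_j)-s,\qquad\omega(q^+,M)\le K(1+s)\min_j\omega(q_j,M).
\]
\item[(c)] A flattening $q\mapsto\tilde q$ satisfies, with $V=\log(2+\omega(q))$,
\[
J_{\ell+1}(\tilde q)\le\theta J_\ell(q)+KV,\qquad\omega(\tilde q,M)\le K(\sigma(q)+V)\,\omega(q,M).
\]
\item[(d)] A prediction $q^+=\mathcal P_kq$ satisfies
\begin{gather*}
\sigma(q^+)\le-\log q(\mathcal Q)+K\zeta_k\le\sigma(q)+K\zeta_k,\qquad\sigma(q^+)\le K(\omega(q)^{\beta/\alpha}+\zeta_k),\\
\Gamma_0(q^+)\le\Gamma_L(q)+K\zeta_k,\qquad\omega(q^+,M)\le\omega(q,MA)+K|M|^\alpha\zeta_k .
\end{gather*}
\end{enumerate}
\end{lemma}

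{\em Proof:} (a) Only $i\in\mathcal S$ needs proof. By A1 and (\ref{eq:h}), $-\log\Lambda\le K\zeta_k$ on $\mathcal Q$, which gives the bound on $\sigma$. Since $q^+\le e^sq$, we have $\Gamma_0(q^+)\le\Gamma_0(q)+s$, hence the bound on $J_0$, and (\ref{eq:w2}) gives the first bound on $\omega$. Put $r=y^i_k-h^i_k(x_k+z)$. By (\ref{eq:h}), $|C^iz|^\alpha\le\kappa(1+|v^i_k|^\alpha+|r|^\alpha)$, while $\Lambda(z)\le e^{-|r|^\alpha/\kappa}$. Thus $\Lambda(z)e^{|C^iz|^\alpha/\kappa^2}\le e^{2\zeta_k}$, and (\ref{eq:w2}) gives the last bound.

(b) By definition, $0\le\sigma(q^+)\le\sum_j\pi_{i,j}\sigma(q_j)-s$. For any functions $\psi_j\ge0$, H\"older's inequality gives
\[
\log\int e^{\sum_j\pi_{i,j}\psi_j}q^+dz\le s+\sum_j\pi_{i,j}\log\int e^{\psi_j}q_j\,dz .
\]
Taking all $\psi_j=\mu^\ell\varphi$ yields the bound on $J_\ell$. For the width, take one $\psi_j$ equal to $|Mz|^\alpha/\omega(q_j,M)$ and the others zero, and use (\ref{eq:w2}).

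(c) For fixed $t\in(0,1)$ and $R=\omega(q)$, H\"older's inequality gives
\[
\int q^tdz\le\Big(\int e^{|z|^\alpha/R}q\,dz\Big)^t\Big(\int e^{-t|z|^\alpha/((1-t)R)}dz\Big)^{1-t}\le e^{KV}.
\]
For $\psi\ge0$, write $e^{\mu\psi}q^\theta=(e^\psi q)^\mu(q^t)^{1-\mu}$ with $t=(\theta-\mu)/(1-\mu)$. Another use of H\"older's inequality yields
\begin{equation}\label{eq:flat}
\log\int e^{\mu\psi}q^\theta dz\le\mu\log\int e^\psi q\,dz+KV .
\end{equation}
The normalizer $Z=\int q^\theta dz$ satisfies $-\theta\sigma(q)\le\log Z\le KV$. Therefore
\[
J_{\ell+1}(\tilde q)=2\theta\sigma(q)+\log Z+\log\int e^{\mu^{\ell+1}\varphi}q^\theta dz\le2\theta\sigma(q)+\mu\Gamma_\ell(q)+KV,
\]
which proves the first claim because $\mu<\theta$. The second follows from (\ref{eq:flat}) with $\psi=|Mz|^\alpha/\omega(q,M)$, the lower bound on $Z$, and (\ref{eq:w2}).

(d) By (\ref{eq:z}) and the lower envelope of $p_w$, we have $\sigma(q^+)\le-\log q(|z|\le r)+K(r^\beta+\zeta_k)$ for all $r\ge1$. Take $r=\sqrt n$, and then $r=\max\{1,(2\omega(q))^{1/\alpha}\}$ together with (\ref{eq:w3}). This gives the bounds on $\sigma$. The other two follow from (\ref{eq:z}), the subadditivity of $\varphi$ and $|\cdot|^\alpha$, the inequality $\varphi(Az)\le\mu^L\varphi(z)$ and the upper envelope of $p_w$. \qed

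\medskip
By (\ref{eq:init}) and Lemma \ref{lem:step}, all PDFs in Table \ref{tab:1} are well defined, with finite $J_0$ and $\omega$.

A real space $\mathcal U$ of row vectors is called \emph{invariant} if $\mathcal UA\subseteq\mathcal U$. Let $\mathcal U_j$ be the invariant space spanned by the rows of $H$ and of $C^jA^m$, $m\ge0$. Then, for every $i$,
\begin{equation}\label{eq:span}
\textstyle\sum_{j\in\mathcal V_i}\mathcal U_j=\mathbb R^{1\times n}.
\end{equation}
Indeed, the complex vectors annihilated by this sum form an $A$-invariant subspace of $\ker H\cap\bigcap_{j\in\mathcal V_i}\ker C^j$. By A3 it contains no eigenvector, so it is trivial. The next lemma says that node $j$ controls $\mathcal U_j$ on its own.

\begin{lemma}\label{lem:local}
Let $Y\ge1$ and $t\ge n-1$. Suppose that, at each time $t'=t-n+1,\dots,t$, the quantities $\zeta_{t'}$, $\Gamma_0(q^j_{t',0})$ and all surprises of node $j$ are at most $Y$. Then $\omega(q^j_{t,0},u)\le KY^K|u|^\alpha$ for all $u\in\mathcal U_j$.
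\end{lemma}

{\em Proof:} Let $G$ be the inverse of $A$ on $\ker H$, extended by zero on the range of $H$. Put $M_m=C^j(I-H)G^m$, so that $M_{m+1}A=M_m$. By the Cayley-Hamilton theorem, the rows of $H,M_0,\dots,M_{n-1}$ span $\mathcal U_j$. At each of the $n$ times, (\ref{eq:w1}), (\ref{eq:G}) and Lemma \ref{lem:step}(a) bound the widths of $q^j_{t',0}$ along $H$ and $M_0$ by $KY$. The node's own PDF is an input of each of its fusions. Hence Lemma \ref{lem:step} gives, for $t'<t$ and $m<n-1$,
\[
\omega(q^j_{t'+1,0},M_{m+1})\le(KY)^{L+1}\big(\omega(q^j_{t',0},M_m)+Y\big).
\]
Iterating from time $t-m$ bounds $\omega(q^j_{t,0},M_m)$ by $KY^K$ for every $m<n$, and (\ref{eq:w1}) concludes. \qed

\subsection{Evolution of the references}

For $a\ge1$ write $q^{(a)}=\mathcal P_{t+a-1}\cdots\mathcal P_tq$, and for $a\ge0$ put $\Delta_a=\sum_{m=0}^a\max\{1,|A^m|\}\ge a+1$. If $\zeta_t,\dots,\zeta_{t+a-1}\le Y$, then Lemma \ref{lem:step}(d) and (\ref{eq:G}) give
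\begin{gather}
\omega(q^{(a)},M)\le\omega(q,MA^a)+KY\sum_{m<a}|MA^m|^\alpha,\label{eq:ol1}\\
\Gamma_0(q^{(a)})\le\mu^{L(a-1)}\Gamma_L(q)+KY,\qquad\sigma(q^{(a)})\le\sigma(q)+KaY.\label{eq:ol2}
\end{gather}
A row vector $u\ne0$ is called \emph{dominant} if $uA=\lambda u$ with $|\lambda|=\rho(A)$, and $u$ is real when $\lambda$ is real.

\begin{lemma}\label{lem:spread}
Let $\rho(A)\ge1$ and fix a dominant $u$. For every realization, every PDF $q$, and all $t\ge0$, $a\ge1$, $r\ge1$,
\[
q^{(a)}(|uz|\le r)\le Kr\Delta_a^{-c}.
\]
\end{lemma}

{\em Proof:} Let $z_0\sim q,z_1,\dots,z_a$ follow (\ref{eq:z}) with noises $w'_m$. Define numbers $e_m$ by $e_a=0$ and $e_{m+1}=\lambda e_m-uw_{t+m}$. Then $X_m=uz_m-e_m$ satisfies
\[
X_{m+1}=\lambda X_m+ud_{t+m}(z_m)+uw'_m,\qquad X_a=uz_a .
\]

Suppose $|\lambda|>1$. Put $\lambda'=(1+|\lambda|)/2$ and $\Phi(X)=\min\{1,R/|X|\}$ with $R\ge1$, and condition on $z_m$. If $|X_m|\ge R$, Chebyshev's inequality shows that $|X_{m+1}|\ge\lambda'|X_m|$ except with probability $K/|X_m|^2$. The conditional mean of $\Phi(X_{m+1})$ is then at most $(1/\lambda'+K/R^2)\Phi(X_m)$. Fix $R$ so large that this factor is less than one. If $|X_m|<R$, then $\Phi(X_m)=1$, and $\Phi(X_{m+1})\le\frac12$ whenever $|uw'_m|\ge(2+|\lambda|)R+2\kappa|u|$. By A1 this event has a fixed positive probability. Thus $\mathbb E\,\Phi(X_a)\le(1-c)^a$, and so $\Pr(|X_a|\le r)\le r(1-c)^a$. Since $\Delta_a\le e^{Ka}$, the claim follows.

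Suppose $|\lambda|=1$, so that $d_k=0$. We use the Kolmogorov-Rogozin inequality \cite{Rog61} in the following form. If each of $a$ independent real random variables gives mass at most $1-\varepsilon$ to every interval of length one, then their sum gives mass at most $K_0r/\sqrt{\varepsilon a}$ to every interval of length $r\ge1$, where $K_0$ is absolute. Now $\operatorname{Re}X_a$ is the sum of the variables $\operatorname{Re}(\lambda^{a-1-m}u)w'_m$, $m<a$, and of a term independent of them. The norms of the rows $\operatorname{Re}(\lambda^mu)$ are bounded above and away from zero, because $\operatorname{Re}u$ and $\operatorname{Im}u$ are linearly independent when $\lambda$ is not real. By A1, each of these variables therefore gives mass at least $c$ to both $[1,\infty)$ and $(-\infty,-1]$. Hence $\Pr(|X_a|\le r)\le Kr/\sqrt a$. Since $\Delta_a\le Ka^n$, the claim follows. \qed

\medskip
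When $\rho(A)=1$, silences can be too long for the bound on $\sigma$ in (\ref{eq:ol2}) to be useful. In this case let $1_{\mathcal Q}$ be the uniform PDF on $\mathcal Q$ and put $\xi_{t,a}=\sigma(\mathcal P_{t+a-1}\cdots\mathcal P_t1_{\mathcal Q})$. This is a function of $w_t,\dots,w_{t+a-1}$ alone. As $q\ge e^{-\sigma(q)}1_{\mathcal Q}$, every PDF $q$ satisfies
\begin{equation}\label{eq:ol3}
\sigma(q^{(a)})\le\sigma(q)+\xi_{t,a}.
\end{equation}

\begin{lemma}\label{lem:xi}
If $\rho(A)=1$, then $\Pr\big(\xi_{t,a}>n\log\Delta_a+Kr^\beta\big)\le Ke^{-cr^\alpha}$ for all $t\ge0$, $a\ge1$, $r\ge1$.
\end{lemma}

{\em Proof:} For $a=1$ use Lemma \ref{lem:step}(d) and A1. For $a\ge2$ put $W=\sum_{m=0}^{a-2}A^{a-2-m}w_{t+m}$. Let $\nu$ be the law of $A^{a-1}z_0+W$, where $z_0$ is uniform on $\mathcal Q$ and independent of the noise. After $a-1$ predictions of $1_{\mathcal Q}$, the mass of $\mathcal Q$ is $\nu(W+\mathcal Q)$. Lemma \ref{lem:step}(d) thus gives
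\begin{equation}\label{eq:xi}
\xi_{t,a}\le-\log\nu(W+\mathcal Q)+K\zeta_{t+a-1}.
\end{equation}
Let $E=\{x:|x|\le\Delta_ae^r,\ \nu(x+\mathcal Q)\le\varepsilon\}$, and tile $\mathbb R^n$ with cubes of side $\frac12$. A tile that contains a point $x\in E$ lies in $x+\mathcal Q$, so $\nu(E)\le K\varepsilon\Delta_a^ne^{nr}$.

The law $\nu$ arises from that of $W$ on replacing $w_t$ by $Az_0+w_t$. The PDF of $Az_0+w_t$ is at least $e^{-Kr^\beta}$ on the ball of radius $r$, while $p_w\le\kappa$. Hence $\Pr(W\in E,\ |w_t|\le r)\le\kappa e^{Kr^\beta}\nu(E)$. Moreover $\Pr(|w_t|>r)\le Ke^{-cr^\alpha}$, and $\Pr(|W|>\Delta_ae^r)\le Ke^{-r}$ by Markov's inequality. Choosing $\varepsilon=\Delta_a^{-n}e^{-K'r^\beta}$ with $K'$ large, we obtain $\Pr(\nu(W+\mathcal Q)\le\varepsilon)\le Ke^{-cr^\alpha}$. The claim follows from (\ref{eq:xi}) and A1. \qed

\subsection{Boundedness of the estimation error}

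Say that time $t$ is \emph{at level} $B$ if, for all nodes $i$,
\[
J_0(q^i_t)\le B,\qquad J_0(\bar q^i_t)\le(1+\delta/2)B,\qquad\omega(q^i_t)\le e^{\sqrt B},\qquad\omega(\bar q^i_t)\le e^{\sqrt B}.
\]
A time at level $B-1$ is also at level $B$. Given $\gamma>0$ and an interval $\mathcal I$ of nonnegative integers, let $\mathcal E(B,\mathcal I)$ be the event that $\zeta_t\le B^\gamma$ for all $t\in\mathcal I$ and, if $\rho(A)=1$, that $\xi_{t,a}\le n\log\Delta_a+\sqrt B$ whenever $t,t+a\in\mathcal I$. The following statement is deterministic.

\begin{proposition}\label{prop:drift}
There exist $\gamma\in(0,\frac16]$ and positive integers $D,B_0$ with the following property. Let $B\ge B_0$ and $k\ge0$ be integers, and let $\mathcal I=[\max\{0,k-B^D\},k]$. Suppose that $\mathcal E(B,\mathcal I)$ holds and that all times $t<k$ in $\mathcal I$ are at level $B$. Then time $k$ is at level $B-1$, and $\omega(q^i_{k,0})\le B^D$ for all $i$.
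\end{proposition}

{\em Proof:} Put $b=B^\gamma\le B^{1/6}$ and $t_0=k-B^D$. The constants $K$ and the integer exponents $m\ge1$ below do not depend on $B$, $k$, $D$, $\gamma$ or the realization. The values of $D$ and $\gamma$ are fixed in Steps 3 and 5, and $B$ is taken large afterwards. For $k=0$ the claim follows from (\ref{eq:init}) and Lemma \ref{lem:step}(a), so let $k\ge1$.

\emph{Step 1: bounds within one time step.} Let $t\in\mathcal I$, $t<k$, and $\eta=\delta/(4(1+\delta))$. We claim that all surprises at time $t$ are at most $B$, that
\begin{equation}\label{eq:s1}
J_\ell(q^i_{t,\ell})\le B+Kb,\qquad\omega(q^i_{t,\ell})\le(KB)^{\ell+1}e^{\sqrt B}\le e^{2\sqrt B},
\end{equation}
and that any reference $\bar q$ in force at step $\ell<L$ has a flattening $\tilde q$ with
\begin{equation}\label{eq:s2}
J_{\ell+1}(\tilde q)\le(1-\eta)B,\qquad\omega(\tilde q,M)\le KB\,\omega(\bar q,M).
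\end{equation}
Lemma \ref{lem:step}(a) bounds the surprise of the correction by $B/2+Kb\le B$ and gives (\ref{eq:s1}) for $\ell=0$. Suppose (\ref{eq:s1}) holds up to $\ell$. A reference at step $\ell$ is either $\bar q^j_t$ or $q^j_{t,\ell'}$ with $\ell'<\ell$. So it has $J_\ell\le(1+\delta/2)B$ and $\omega\le e^{2\sqrt B}$. Since $\theta(1+\delta/2)=1-2\eta$, Lemma \ref{lem:step}(c) gives (\ref{eq:s2}). Lemma \ref{lem:step}(b) then bounds the surprise of the fusion by $B$ and gives (\ref{eq:s1}) for $\ell+1$.

\emph{Step 2: old references when $\rho(A)<1$.} Let $a_0=\lceil B^{2/3}\rceil$. Call a reference \emph{settled} if $\rho(A)<1$ and its age exceeds $a_0$. A settled reference $\bar q$ of node $j$ at a time $t\in[t_0+a_0,k]$ is the $a_0$-step prediction of $\bar q^j_{t-a_0}$, and time $t-a_0$ is at level $B$. The factors $|A^{a_0-1}|^\alpha$ and $\mu^{L(a_0-1)}$ are at most $Ke^{-cB^{2/3}}$. By (\ref{eq:ol1}), the width is therefore at most $Kb$ after $a_0-1$ steps. Lemma \ref{lem:step}(d) and (\ref{eq:ol2}) now give
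\begin{equation}\label{eq:settled}
\omega(\bar q)\le Kb,\qquad J_0(\bar q)\le Kb^{\beta/\alpha}.
\end{equation}

\emph{Step 3: polynomial bounds on widths and silences.} Call an invariant space $\mathcal U$ \emph{narrow} at node $j$ if, for some exponent $m$,
\[
\omega(q^j_{t,\ell},u)\le B^m|u|^\alpha\quad\text{for all }u\in\mathcal U,\ 0\le\ell\le L,\text{ and }t\ge0\text{ with }t_0+B^m\le t<k .
\]
Call node $j$ \emph{prompt} if there is an exponent $m$ such that, whenever $j$ is silent at a time $t\in[t_0+B^m,k)$, its reference is settled or has an age $a$ with $\Delta_a\le B^m$. Both properties persist when $m$ is increased. If $\rho(A)<1$, all nodes are prompt, because $\Delta_{a_0}\le Ka_0\le B$. We prove three facts.

(i) \emph{$\mathcal U_j$ is narrow at $j$.} If $t\ge n-1$ and $t\ge t_0+n$, apply Lemma \ref{lem:local} with $Y=2B$, and then Lemma \ref{lem:step}(b). If $t_0+n\le t<n-1$, then $0\in\mathcal I$. In this case start from (\ref{eq:init}) and apply Lemma \ref{lem:step} along the node's own PDFs a bounded number of times.

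(ii) \emph{Let $\rho(A)\ge1$ and let $u$ be dominant. If a space narrow at $j$ contains $\operatorname{Re}u$ and $\operatorname{Im}u$, then $j$ is prompt.} Suppose $j$ is silent at a time in $[t_0+B^m,k)$, with local PDF $q$ and reference $\bar q$ of age $a\ge1$. By (\ref{eq:w1}) and (\ref{eq:w3}), the set $E=\{|uz|\le KB^{m/\alpha}\}$ has $q(E)\ge\frac12$. The data-processing inequality for the partition $\{E,E^c\}$ gives
\[
\tau\ge D_{KL}(q\|\bar q)\ge q(E)\log\frac1{\bar q(E)}-\log2 .
\]
Thus $\bar q(E)\ge e^{-2\tau}/4$. Lemma \ref{lem:spread} yields $\Delta_a^c\le KB^{m/\alpha}$, as required.

(iii) \emph{If $\mathcal U$ is narrow at a prompt node $j$, it is narrow at every out-neighbor $i$ of $j$.} Let $m$ serve for both hypotheses, and let $t_0+2B^m\le t<k$. At any step of time $t$, consider the input that $j$ contributes to the fusion at $i$. If $j$ transmits, its width along $u\in\mathcal U$ is at most $B^m|u|^\alpha$. If $j$ is silent with a settled reference, (\ref{eq:settled}) applies. Otherwise the reference $\bar q$ has $\Delta_a\le B^m$, so it was born at a time $t-a\ge t_0+B^m$. Its width along $\mathcal U$ at birth is bounded by narrowness, or by (\ref{eq:init}) for an initial reference. As $uA^a\in\mathcal U$, (\ref{eq:ol1}) gives $\omega(\bar q,u)\le KB^{2m}|u|^\alpha$.

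In all cases, (\ref{eq:s2}) and Lemma \ref{lem:step}(b) give $\omega(q^i_{t,\ell},u)\le KB^{2m+2}|u|^\alpha$ for $\ell\ge1$. A polynomial bound for $\ell=0$ follows from the previous time by Lemma \ref{lem:step}(a),(d), or from (\ref{eq:init}) and Lemma \ref{lem:step}(a) at time $0$. This proves (iii).

Now let $\rho(A)\ge1$, fix a node $i$, and let $\lambda$ be an eigenvalue of modulus $\rho(A)$. The map $u\mapsto u(A-\lambda I)$ is not onto. By (\ref{eq:span}), it is not onto on the complexification of some $\mathcal U_j$ with $j\in\mathcal V_i$. So $\mathcal U_j$ contains the invariant space spanned by $\operatorname{Re}u$ and $\operatorname{Im}u$ for some dominant $u$. By (i), this space is narrow at $j$. Alternating (ii) and (iii) along a path from $j$ to $i$ shows that $i$ is prompt.

All nodes are therefore prompt, whatever the value of $\rho(A)$. By (i) and (iii), each $\mathcal U_j$ with $j\in\mathcal V_i$ is narrow at $i$. Only a bounded number of implications has been used. By (\ref{eq:w1}) and (\ref{eq:span}), there is one exponent $m$ for which all nodes are prompt and
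\begin{equation}\label{eq:s3}
\omega(q^i_{t,\ell})\le B^m\quad\text{for all }i,\ \ell,\text{ and }t\ge0\text{ with }t_0+B^m\le t<k .
\end{equation}
Fix $D=m+2$. Lemma \ref{lem:step}(d) gives $\omega(q^i_k)\le KB^m\le e^{\sqrt{B-1}}$ and, with (\ref{eq:s1}), $\sigma(q^i_k)\le B$. Lemma \ref{lem:step}(a) then gives $\omega(q^i_{k,0})\le KB^{m+1}\le B^D$.

\emph{Step 4: the references at time $k$.} We shall choose $\gamma\le\alpha/(6\beta)$, so a settled $\bar q^i_k$ meets the conditions of level $B-1$ by (\ref{eq:settled}). Suppose $\bar q^i_k$ is not settled and has age $a\ge1$. Either $a=1$, or node $i$ was silent at time $k-1$ with an unsettled reference of age $a-1$. Hence $a\le\Delta_{a-1}\le B^m$ and $\Delta_a\le KB^m$, and the reference was born at a time $k-a\ge t_0+B^m$.

At birth it had $J_L\le B+Kb$ and $\omega\le B^m$, by (\ref{eq:s1}) and (\ref{eq:s3}), or by (\ref{eq:init}). By (\ref{eq:ol1}), $\omega(\bar q^i_k)\le KB^{2m}\le e^{\sqrt{B-1}}$. If $\rho(A)<1$ then $a\le a_0$, and if $\rho(A)>1$ then $a\le K\log B$. In both cases (\ref{eq:ol2}) shows that the loss has grown by at most $KB^{5/6}$ since birth. If $\rho(A)=1$, then (\ref{eq:ol3}) and $\mathcal E(B,\mathcal I)$ bound this growth by $K\sqrt B$. Together with the bound on $\Gamma_0$ in (\ref{eq:ol2}), this gives
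\[
J_0(\bar q^i_k)\le B+KB^{5/6}\le(1+\delta/2)(B-1).
\]

\emph{Step 5: the priors at time $k$.} It remains to show that $J_0(q^i_k)\le B-1$. For $t\in\mathcal I$, call $(j,t)$ \emph{$K$-critical} if $J_0(q^j_t)\ge B-Kb$. We claim that for each $K$ there is a $K'$ with the following property. If $t,t+1\in\mathcal I$ and $(j,t+1)$ is $K$-critical, then at time $t$:
\begin{itemize}
\item all in-neighbors of $j$ transmit at every consensus step;
\item all surprises of $j$ and $\Gamma_0(q^j_{t,0})$ are at most $K'b$, and $J_0(q^j_{t,0})\ge B-K'b$;
\item $(j',t)$ is $K'$-critical for all $j'\in\mathcal N_j\cup\{j\}$.
\end{itemize}
Indeed, Lemma \ref{lem:step}(d) gives $J_L(q^j_{t,L})\ge B-O(b)$. Suppose $J_{\ell+1}(q^j_{t,\ell+1})\ge B-O(b)$. By Step 1, each input of this fusion has $J_{\ell+1}\le B+O(b)$. Since the weights are positive, Lemma \ref{lem:step}(b) forces the surprise to be $O(b)$ and \emph{every} input to have $J_{\ell+1}\ge B-O(b)$. By (\ref{eq:s2}), no input is a flattened reference. The inputs are thus the PDFs $q^{j'}_{t,\ell}$, $j'\in\mathcal N_j\cup\{j\}$. By (\ref{eq:G}) and (\ref{eq:s1}), they have $J_\ell\ge B-O(b)$ and $\Gamma_\ell=O(b)$. Downward induction gives this for $\ell=0$. Finally, Lemma \ref{lem:step}(a) and $J_0(q^{j'}_t)\le B$ show that $(j',t)$ is critical and that the surprise of its correction is $O(b)$. This proves the claim.

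Suppose that $J_0(q^i_k)>B-1$, so that $(i,k)$ is $1$-critical, and apply the claim repeatedly, at most $2N+n$ times. By (\ref{eq:init}), no pair $(j,0)$ is critical, so $k>2N+n$. Each node of $\mathcal V_i$ is within $N-1$ arcs of $i$. Hence the three conclusions of the claim hold for all $j\in\mathcal V_i$ and all $t\in[k-2N-n,k-N]$.

Lemma \ref{lem:local} with $Y=Kb$ gives $\omega(q^j_{k-2N-1,0},u)\le Kb^K|u|^\alpha$ for $u\in\mathcal U_j$, $j\in\mathcal V_i$. In the interval just found, the nodes of $\mathcal V_i$ have no silent in-neighbors and their surprises are $O(b)$. By Lemma \ref{lem:step} and the invariance of $\mathcal U_j$, a bound of this form passes in one time step from a node to itself and to its out-neighbors in $\mathcal V_i$. After $N$ time steps, (\ref{eq:span}) gives $\omega(q^i_{k-N-1,0})\le Kb^K$. Parts (b), (d) and (a) of Lemma \ref{lem:step} then yield $\sigma(q^i_{k-N,0})\le Kb^K$. As $\Gamma_0(q^i_{k-N,0})\le Kb$, we obtain
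\[
B-Kb\le J_0(q^i_{k-N,0})\le Kb^{K_1}
\]
for a constant $K_1$ independent of $\gamma$. With $\gamma=1/(6\max\{K_1,\beta/\alpha\})$, this is impossible for large $B$. \qed

\medskip
The main result follows by applying Proposition \ref{prop:drift} on nested time windows.

\begin{theorem}\label{th:main}
Let $L\ge1$, $\tau\ge0$ and $\delta>0$, and suppose that A1--A3 hold. Then there are constants $K,c>0$ such that the filter of Table \ref{tab:1} satisfies
\begin{equation}\label{eq:main}
\Pr\Big(\int|x-x_k|^2\,p^i_{k|k}(x)\,dx>r\Big)\le K\exp(-r^c)
\end{equation}
for all $i\in\mathcal N$, $k\ge0$ and $r\ge1$. In particular,
\[
\sup_{k\ge0}\mathbb E\big\{|\hat x^i_{k|k}-x_k|^m\big\}<+\infty\qquad\text{for all }i\in\mathcal N\text{ and all }m>0 .
\]
\end{theorem}

{\em Proof:} Fix $k$ and an integer $B\ge B_0$. For integers $B'\ge B-1$ put $T_{B'}=\sum_{l=B}^{B'}l^D$ and $\mathcal I_{B'}=[\max\{0,k-T_{B'}\},k]$, so that $\mathcal I_{B-1}=\{k\}$. Suppose that $\mathcal E(B',\mathcal I_{B'})$ holds for all $B'\ge B$.

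Choose $B_1\ge B$ with $\mathcal I_{B_1}=[0,k]$. By Proposition \ref{prop:drift} and induction on time, all of $[0,k]$ is at level $B_1$. Next, suppose that all of $\mathcal I_{B'}$ is at level $B'$, where $B'\ge B$. For $t\in\mathcal I_{B'-1}$, the window $[\max\{0,t-(B')^D\},t]$ lies in $\mathcal I_{B'}$. By Proposition \ref{prop:drift}, all of $\mathcal I_{B'-1}$ is then at level $B'-1$. Descending from $B_1$, the last application, with $B'=B$ and $t=k$, gives $\omega(q^i_{k,0})\le B^D$.

The interval $\mathcal I_{B'}$ has at most $1+(B')^{D+1}$ points. By A1, Lemma \ref{lem:xi} and a union bound, there is a $c_1>0$ such that
\[
\Pr\big(\omega(q^i_{k,0})>B^D\big)\le\sum_{B'\ge B}K(B')^{2D+2}\exp\big(-(B')^{c_1}\big)\le K\exp(-B^{c_1/2}).
\]
Now (\ref{eq:main}) follows from (\ref{eq:w3}). The moment bounds follow because $|\hat x^i_{k|k}-x_k|^2$ is at most the integral in (\ref{eq:main}). \qed

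\medskip
Since A1--A3 do not involve $\tau$, the threshold can be raised without retuning $\delta$ and without losing stability. The constants in (\ref{eq:main}) do depend on $\tau$ and $\delta$.

\section{Evaluation of the assumptions}

\subsection{Detectability is necessary}

For linear systems, Theorem \ref{th:main} leads to an exact criterion. The corresponding condition for deterministic observers is known \cite{PM17}.

\begin{corollary}
Let $f_k(x)=Ax$ and $h^i_k(x)=C^ix$, let A1 hold, and fix $L\ge1$. The following are equivalent.
\begin{enumerate}
\item The pair $(A,\operatorname{col}(C^j;\,j\in\mathcal V_i))$ is detectable for every $i$.
\item There is a $\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$ and $\tau\ge0$, the filter of Table \ref{tab:1} has bounded mean square error at every node.
\item For every $i$, some causal estimator based on the measurements of $\mathcal V_i$ has bounded mean square error.
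\end{enumerate}
\end{corollary}

{\em Proof:} Under 1), the finitely many unobservable eigenvalues have modulus less than one. So A3 holds for small $\delta$, and Theorem \ref{th:main} gives 2). Since $\hat x^i_{k|k}$ depends only on the measurements of $\mathcal V_i$, 2) implies 3).

Suppose 1) fails at $i$. Then $A$ has an eigenvalue of modulus at least one on the unobservable subspace $\mathcal X$. Split $w_t=w_t^\parallel+w_t^\perp$ orthogonally, with $w^\parallel_t\in\mathcal X$. The measurements of $\mathcal V_i$ are functions of $x_0$, the $v^j_t$ and the $w^\perp_t$. Given these variables, the $w^\parallel_t$ are independent and have PDFs on $\mathcal X$. Their mean conditional covariance $\Sigma$ is thus positive definite on $\mathcal X$. Any estimator has mean square error at least $\sum_{m<k}\operatorname{tr}(A^m\Sigma(A^m)^\top)\ge ck$, so 3) fails. \qed

\subsection{Some margin in A3 is needed}

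For fixed $\delta>0$, plain detectability does not imply (\ref{eq:main}). Put $\chi=2/(1+\theta)>1$, and take a scalar linear system with $\chi^{-1/4}\le A<1$ and standard Gaussian $w_k$. Consider two mutually connected nodes without sensors, with $L=1$ and all weights $\frac12$. Let all initial priors and references be standard Gaussian. By symmetry, the nodes behave identically.

Suppose that, at an even time, prior and reference have the same variance $P\ge1$. Both nodes are silent, and the fused variance is $\chi P$. At the next time, the ratio of prior to reference variance is
\[
\frac{A^2\chi P+1}{A^2P+1}\ge\frac{A^2\chi+1}{A^2+1}>1 .
\]
Hence, if $\tau$ is below a positive value independent of $P$, both nodes transmit. At the following even time, prior and reference coincide again, with variance $A^4\chi P+A^2+1\ge P+1$. The posterior variance therefore diverges and (\ref{eq:main}) fails, although the error of the posterior mean stays bounded in mean square.

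\subsection{Lipschitz dynamics is not enough}

Theorem \ref{th:main} does not extend to all uniformly Lipschitz maps $f_k$, even if the state is measured directly. Let $n=L=1$, and consider two nodes with a single arc, from sensor node 1 to a node 2 without sensor. Let $y^1_k=x_k+v^1_k$, with standard Gaussian $w_k$ and $v^1_k$. For a large $F$, put $m_k=F^{k+1}$ and
\[
f_k(x)=\max\{-m_{k+1},\ \min\{2Fx,\ m_{k+1}\}\}.
\]
This map is odd and $2F$-Lipschitz, and it equals $m_{k+1}$ for $x\ge m_k/2$. Write $\mathcal G_m$ for the Gaussian PDF with mean $m$ and unit variance. Let $x_0$ and all initial priors and references have PDF $\frac12(\mathcal G_{m_0}+\mathcal G_{-m_0})$.

Consider the event that $|x_0-m_0|$, $|w_0|,\dots,|w_{k-1}|$ and $|v^1_0|,\dots,|v^1_k|$ are all at most $\frac12$. Its probability is at least $\frac12\,9^{-(k+1)}$. On it, $|x_t-m_t|\le\frac12$ and $|y^1_t-m_t|\le1$ for $t\le k$.

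Suppose the prior of node 1 at time $t\le k$ is at least $\frac12\mathcal G_{m_t}$, as it is at $t=0$. This prior is at most $(2\pi)^{-1/2}$, and the normalizer in (\ref{eq:corr}) is bounded below by an absolute constant. Thus $p^1_{t|t}\le K_2\mathcal G_{y^1_t}$ with $K_2$ absolute. For large $F$, the posterior then gives mass at least $\frac12$ to $[m_t/2,\infty)$, so the supposition also holds at time $t+1$.

The $t$-step prediction of the initial reference is even. It is at least $\frac12\prod_{t'<t}\mathcal G_0([-m_{t'}/2,\infty))\,\mathcal G_{m_t}$, which exceeds $\frac14\mathcal G_{m_t}$ for large $F$. As long as node 1 has not transmitted, its KLD in (\ref{eq:test}) is therefore at most
\[
\log(4K_2)+\tfrac12\int(x-m_t)^2p^1_{t|t}(x)\,dx\le\tau_0 ,
\]
where $\tau_0$ is an absolute constant. If $\tau\ge\tau_0$, node 1 is silent up to time $k$ on the event considered. Node 2 then handles only even PDFs, so $\hat x^2_{k|k}=0$. For large $F$, every $\tau\ge\tau_0$ and every $\delta\ge0$, it follows that
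\[
\mathbb E\big\{|\hat x^2_{k|k}-x_k|^2\big\}\ge\tfrac18\,(F^2/9)^{k+1}\longrightarrow\infty .
\]

\section{Conclusion}

Under A1--A3, the exact event-triggered distributed Bayes filter has uniformly bounded error moments for every threshold and every positive flattening parameter. For linear systems with noise satisfying A1, the filter with small flattening is stable whenever any estimator on the same network can be. The following questions are left open:
(1) stability for $\delta=0$, and for noises with bounded support or polynomial tails;
(2) bounded nonlinear terms when $\rho(A)=1$, and sensors such as range or bearing sensors, for which (\ref{eq:h}) holds only with $C^i=0$;
(3) the sharp dependence of the error on $\tau$, and the effect of particle or mixture approximations.

\end{document}
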